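# Sharp trade-offs between evaluations and computation in high-order nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluation complexity bounds for high-order nonconvex optimization treat the solution of subproblems as free. We show that beyond order two this convention changes the answer, and we determine by how much. For unconstrained problems in $n$ variables with $p\ge3$ Lipschitz continuous derivatives, the following tasks are equivalent, up to constants and polynomial overhead:

- maximizing cubic forms on the unit sphere within a factor $\gamma$;
- finding a point from which the objective cannot decrease by more than $\gamma^2\delta^4$ within a small distance $\delta$;
- finding a strong $\epsilon$-approximate third-order minimizer with $(\gamma^4\epsilon^{-3})^{(p+1)/p}$ evaluations.

The upper bounds are attained by a regularization method. The lower bounds hold for all algorithms, randomized or not. Under the randomized exponential time hypothesis, it follows that no polynomial-time algorithm has a dimension-free evaluation bound at order three. Polynomial work is possible with $O((n^2\epsilon^{-3})^{(p+1)/p})$ evaluations, and under the planted clique hypothesis $n^2$ cannot be replaced by $n^{1-\tau}$ for any $\tau>0$.

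## 1. Introduction

The cost of a nonconvex minimization method is usually measured by the number of times it evaluates the objective function and its derivatives. For first- and second-order points, this number is well understood. Cubic regularization finds them in $O(\epsilon^{-3/2})$ and $O(\epsilon^{-3})$ evaluations, respectively [13], and models of degree $p$ reduce the first bound to $O(\epsilon^{-(p+1)/p})$ [6]. Matching lower bounds appear in [7, 3]. None of these bounds depends on the dimension $n$, and the computations between evaluations take polynomial time.

Cartis, Gould and Toint [8] extended the theory to any optimality order $q\le p$. They measure optimality by the largest decrease of the Taylor polynomial of degree $q$ in a ball of radius $\delta$. In [9] they introduced a strong, scale-consistent form of their condition, and showed that it can be met in $O(\epsilon^{-q(p+1)/p})$ evaluations when $q\ge3$. These bounds are again dimension-free, but the algorithms solve NP-hard subproblems. It is argued in [8] that this has no bearing on evaluation complexity, because the subproblems require no evaluations.

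A separate line of work insists on polynomial time. Anandkumar and Ge [2] gave an efficient method for third-order points and proved that finding exact fourth-order points is NP-hard; see also [15, 1]. Their third-order guarantee contains powers of $n$, which come from the approximate maximization of a cubic form. It was not known whether such factors are necessary, that is, whether one algorithm can combine polynomial time with dimension-free evaluation bounds. Information-based lower bounds cannot decide this, since they allow unlimited computation.

**Contributions.** We show that the loss in the subproblem is paid for in evaluations, at an exact rate. Suppose that cubic forms can be maximized on the sphere within a factor $\gamma$. We give a regularization algorithm that finds a strong third-order minimizer in
$$O\big((\gamma^4\epsilon^{-3})^{(p+1)/p}\big)$$
evaluations, with polynomial overhead. Our main result is the converse. *Any* algorithm that uses this many evaluations, whatever its design, can be turned into a method of comparable cost that maximizes cubic forms within a factor $O(\gamma)$. This is an analogue, for exact derivative oracles, of the gaps between information and computation known in statistics [5].

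We prove a similar equivalence for a guarantee that involves no optimality measure, namely
$$f(x+d)\ge f(x)-\eta\qquad\text{for all }\|d\|\le\delta .$$
Second-order methods achieve $\eta=O(\delta^3)$, and global minimization of models of degree $p$ achieves $\eta=O(\delta^{p+1})$. We show that achieving $\eta=O(\gamma^2\delta^4)$ is equivalent to maximizing cubic forms within $O(\gamma)$, however large $p$ is. This identifies, for every $q\ge3$, the largest optimality radius in the definition of [8] that an efficient algorithm can guarantee. The equivalences are unconditional; complexity hypotheses enter only when $\gamma$ is bounded from below.

Section 2 states the problem and the algorithm, and Section 3 proves the upper bound. Section 4 treats the optimality radius and orders beyond three. Section 5 proves the matching lower bound on evaluations, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean. For a symmetric tensor $S$ of order $j$, $\|S\|$ is the maximum of $|S[v]^j|$ over unit vectors $v$. By a theorem of Banach, it is also the maximum of $|S[v_1,\dots,v_j]|$ over unit vectors. If $A$ has order three, then $A[u]$ is a matrix and $A[u]^2$ is a vector.

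The integer $p\ge3$ is fixed and $n\geq 2$. All constants, including those in $O(\cdot)$, depend only on $p$. Since derivative norms are computed along lines, their bounds for functions such as $\|s\|^{p+1}$ do not depend on $n$.

## 2. High-order optimality, cubic forms and a regularization algorithm

We consider the minimization over $\mathbb R^n$ of a function $f\in\mathcal C_p(n)$, which means that

- $f$ is $p$ times continuously differentiable,
- $\nabla^jf$ is Lipschitz continuous with constant one for $j=1,\dots,p$, and
- $f(0)-\inf f\le1$.

These are the assumptions of [9], after dividing $f$ by a constant.

Let $T_j(x,d)$ be the Taylor polynomial of $f$ of degree $j$ at $x$, and put $T_\infty(x,d)=f(x+d)$. For $\delta\in(0,1]$, the measure of [8] is
$$\phi_{f,j}^\delta(x)=f(x)-\min_{\|d\|\le\delta}T_j(x,d).$$
Thus $\phi^\delta_{f,\infty}(x)$ is the true decrease available within distance $\delta$. Taylor's theorem gives
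$$|\phi_{f,q}^\delta(x)-\phi_{f,3}^\delta(x)|\le\delta^4\qquad\text{for }q\in\{3,\dots,p,\infty\}.\tag{2.1}$$

Following [9], we call $x$ a *weak* $(\epsilon,\delta)$-approximate minimizer of order $q$ if $\phi_{f,q}^\delta(x)\le\epsilon\sum_{\ell=1}^q\delta^\ell/\ell!$. This is the notion of [8], and the sum lies in $[\delta,2\delta)$. We call $x$ a *strong* $\epsilon$-approximate minimizer of order $q$ if there are radii $\delta_j\in(0,1]$ such that
$$\phi_{f,j}^{\delta_j}(x)\le\epsilon\,\delta_j^j/j!\qquad(j=1,\dots,q).\tag{2.2}$$
For $j=1$ this says $\|\nabla f(x)\|\le\epsilon$.

We count two resources. An *evaluation* returns $f$ and its first $p$ derivatives at one point. The *work* is the total number of evaluations, real arithmetic operations, root extractions, comparisons and coin tosses. An algorithm performs a task if, on every instance, it respects its resource bounds and succeeds with probability at least $2/3$.

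A *$\gamma$-solver* in dimension $n$ takes a symmetric tensor $A$ of order three on $\mathbb R^n$ and returns a unit vector $v$ with
$$A[v]^3\ge\|A\|/\gamma .$$
Keeping the best of $k$ runs reduces its failure probability to $3^{-k}$. The next two lemmas are standard (see [12, 14]) and are proved in the appendix.

**Lemma 2.1.** *Given $A$ and a unit vector $u$, one can compute with work $n^{O(1)}$ a unit vector $v$ such that $A[v]^3\ge\|A[u]\|/9$.*

**Lemma 2.2.** *For each $k\in\{1,\dots,n\}$ there is a deterministic $18\sqrt{\lceil n/k\rceil}$-solver with work $2^{O(k)}n^{O(1)}$.*

Our algorithm uses the regularized model of [6, 8],
$$m_k(s)=T_p(x_k,s)+\frac{2}{(p+1)!}\|s\|^{p+1}.$$
By Taylor's theorem [8, Lemma 2.1],
$$f(x_k+s)\le m_k(s)-\frac{\|s\|^{p+1}}{(p+1)!}\tag{2.3}$$
and
$$\|\nabla^jf(x_k+s)-\nabla^jm_k(s)\|=O(\|s\|^{p+1-j})\qquad(j=1,2,3).\tag{2.4}$$
Let $L\ge1$ be a constant bounding the second, third and fourth derivatives of every such model on $\|s\|\le2$.

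> **Algorithm 2.1: Regularization with a $\gamma$-solver**
>
> **Step 0: Initialization.** A radius $\delta\in(0,1/(15\gamma^2)]$ is given. Set $\mu=\gamma^2\delta^2$, $\varpi=(\gamma^2\delta^3)^{1/p}$, $x_0=0$ and $k=0$.
>
> **Step 1: Evaluation.** Evaluate $f$ and its derivatives at $x_k$. Set $s=0$.
>
> **Step 2: Model reduction.** Let $g,H,S$ be the first three derivatives of $m_k$ at $s$. Use the first case that applies.
>
> (a) If $\|g\|>\mu\delta$, set $d=-(\mu\delta/L)\,g/\|g\|$.
>
> (b) If $H+\mu I$ is not positive semidefinite, find a unit vector $v$ with $H[v]^2<-\mu$ and $g^Tv\le0$. Set $d=(\mu/L)v$.
>
> (c) For each $\lambda=2^i\cdot40L\mu\le L$ ($i=0,1,\dots$), use the solver to maximize $-S[v]^3$ subject to $(H+2\lambda I)[v]^2=1$, and form $d=15\sqrt{\lambda\mu}\,v$. Choose one of these vectors with $m_k(s+d)\le m_k(s)-\mu^2$. If there is none, terminate and return $x_k+s$.
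>
> **Step 3: Update.** Replace $s$ by $s+d$. If $\|s\|<\varpi$, go to Step 2. Otherwise set $x_{k+1}=x_k+s$, increment $k$ and go to Step 1.

We add three comments.

1. We have $\delta\le\varpi\le1$ and $15\sqrt\mu\le1$. In case (c), $H+2\lambda I\succeq\lambda I$, so $\|d\|\le15\sqrt\mu$. Hence all trial points lie in the ball $\|s\|\le2$.
2. Case (b) requires only symmetric Gaussian elimination. In case (c), a Cholesky factor of $H+2\lambda I$ maps the ellipsoid onto the sphere.
3. Combining second-order steps with an approximate cubic maximization is the idea of [2]. We use ellipsoids in place of the eigenspaces used there. We also apply the steps to the model, so that they consume no evaluations.

## 3. An upper bound on the evaluation complexity

The key estimate is that a loss of $\gamma$ in the solver costs $\gamma^2$ in the optimality measure.

**Lemma 3.1.** *If the algorithm terminates and its last calls to the solver were successful, then $\phi^\delta_{m_k,j}(s)\le(40L+2)\gamma^2\delta^4$ for $j=1,2,3$.*

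**Proof.** At termination $\|g\|\le\mu\delta$ and $H\succeq-\mu I$, which settles $j=1,2$. Suppose that $\phi=\phi^\delta_{m_k,3}(s)>(40L+2)\mu\delta^2$, and let $d_*$ attain this decrease. Put
$$\tau=-\tfrac16S[d_*]^3=\phi+g^Td_*+\tfrac12H[d_*]^2 .$$
Then $40L\mu\delta^2<\tau\le L\delta^3/6$ and $H[d_*]^2\le2\tau$. One of the values tried in case (c) therefore satisfies $\lambda\delta^2\le\tau<2\lambda\delta^2$. For this value,
$$(H+2\lambda I)[d_*]^2\le6\lambda\delta^2\le-S[d_*]^3 .$$
The maximum of $-S[v]^3$ on the ellipsoid is thus at least $(6\lambda\delta^2)^{-1/2}$, and the solver returns $v$ with $-S[v]^3\ge(6\lambda\mu)^{-1/2}$.

Now use $\|d\|\le15\sqrt\mu$, $\delta\le\sqrt\mu$ and $\lambda\ge40L\mu$ to obtain
$$
\begin{aligned}
m_k(s+d)-m_k(s)&\le g^Td+\tfrac12H[d]^2+\tfrac16S[d]^3+\tfrac L{24}\|d\|^4\\
&\le15\mu^2+\frac{15^2}2\lambda\mu-\frac{15^3}{6\sqrt6}\lambda\mu+\frac{15^4}{24}L\mu^2\\
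&\le(1+113-229+53)\lambda\mu\le-\mu^2 .
\end{aligned}
$$
This contradicts termination. □

**Theorem 3.2.** *There is a constant $\kappa_1\ge3$ with the following property. Given a $\gamma$-solver with work $W$ and $f\in\mathcal C_p(n)$, Algorithm 2.1 finds a point $x$ such that*
$$\phi_{f,j}^\delta(x)\le\kappa_1\gamma^2\delta^4\qquad\text{for all }j\in\{1,\dots,p,\infty\}.$$
*It uses at most $(p+1)!\,(\gamma^2\delta^3)^{-(p+1)/p}+1$ evaluations and work $(W+n^{O(1)})\delta^{-O(1)}$.*

**Proof.** Cases (a), (b) and (c) reduce the model by at least $\mu^2\delta^2/(2L)$, $\mu^3/(3L^2)$ and $\mu^2$, respectively. Each amount is at least $\delta^6/(3L^2)$. By (2.3) and $m_k(0)=f(x_k)$, the reductions over the whole run sum to at most one.

Step 2 is therefore executed $O(\delta^{-6})$ times, each with $O(\log(1/\delta))$ calls to the solver. If the solver is randomized, we repeat each call $O(\log(1/\delta))$ times, so that all calls succeed with probability at least $2/3$. This proves the bound on work.

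By (2.3), every iteration except the last reduces $f$ by at least $\varpi^{p+1}/(p+1)!$. This proves the bound on evaluations.

At termination $\|s\|<\varpi$. Since $\delta\le\varpi$, (2.4) gives, for $j\le3$,
$$|\phi_{f,j}^\delta(x_k+s)-\phi_{m_k,j}^\delta(s)|=O\Big(\sum_{\ell=1}^3\varpi^{p+1-\ell}\delta^\ell\Big)=O(\varpi^p\delta)=O(\gamma^2\delta^4).$$
Lemma 3.1 and (2.1) complete the proof. □

For $\epsilon\in(0,1]$, the choice $\delta=\epsilon/(6\kappa_1\gamma^2)$ yields (2.2) with $q=3$. A strong third-order minimizer is thus found in
$$O\big((\gamma^4\epsilon^{-3})^{(p+1)/p}\big)\tag{3.1}$$
evaluations. With Lemma 2.2, this becomes
$$O\big(((n/k)^2\epsilon^{-3})^{(p+1)/p}\big)\ \text{evaluations and work }2^{O(k)}(n/\epsilon)^{O(1)}.\tag{3.2}$$
Taking $k=n$ recovers the third-order bound of [9]. Taking $k=\lceil\log n\rceil$ gives a deterministic algorithm with polynomial work.

## 4. Limits on the optimality radius and on the optimality order

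We now show that the factor $\gamma^2$ in Theorem 3.2 is necessary for every algorithm.

**Lemma 4.1.** *If $F$ is three times differentiable and $\phi^\delta_{F,3}(x)\le\theta\delta^3$, then*
$$\|\nabla F(x)\|\le3\theta\delta^2+\tfrac32\|\nabla^2F(x)\|\delta,\qquad \tfrac16\|\nabla^3F(x)\|\le4\theta+2\|\nabla^2F(x)\|/\delta .$$

**Proof.** Fix a unit vector $v$, and let $\psi(t)=\psi_1t+\psi_3t^3$ be the odd part of the cubic Taylor polynomial along $v$. Using both $t$ and $-t$ gives
$$|\psi(t)|\le\theta\delta^3+\tfrac12\|\nabla^2F(x)\|\delta^2\qquad(|t|\le\delta).$$
The bounds follow from the identities $8\psi(\delta/2)-\psi(\delta)=3\psi_1\delta$ and $\psi(\delta)-2\psi(\delta/2)=\frac34\psi_3\delta^3$. □

Consider the quartic $G(x)=A[x]^3+\|x\|^4$. Any point that passes the third-order test for $G$ with a large radius reveals a good direction for $A$.

**Lemma 4.2.** *Suppose that $\phi_{G,3}^\delta(x)\le\theta\delta^3$ and $\|A\|\ge40\theta>0$. Then $x\ne0$, and $u=x/\|x\|$ satisfies*
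$$\|A[u]\|\ge\tfrac1{60}\min\big\{\|A\|,\sqrt{\|A\|\delta}\big\}.$$

**Proof.** If $x=0$, Lemma 4.1 gives $\|A\|\le4\theta$, which is false. Put $t=\|x\|$, $M=\|A[u]\|$ and $\xi=A[u]^3$, so that $|\xi|\le M$.

We have $\|\nabla^2G(x)\|\le6Mt+12t^2$, and $\frac16\nabla^3G(x)[v]^3=A[v]^3+4x^Tv$ for unit $v$. Lemma 4.1 therefore gives
$$\|A\|\le4t+4\theta+(12Mt+24t^2)/\delta.\tag{4.1}$$
The step $-\delta u$ reduces the cubic Taylor polynomial by
$$\delta\big[t(4t^2-6t\delta+4\delta^2)+\xi(3t^2-3t\delta+\delta^2)\big]\ge\delta(t-3M)(t^2+\delta^2).$$

Suppose that $t>6M$. Then $t(t^2+\delta^2)\le2\theta\delta^2$, which implies $t\le2\theta$ and $t^2\le\theta\delta$. Now (4.1) gives $\|A\|\le38\theta$, a contradiction.

Hence $t\le6M$, and (4.1) becomes $0.9\|A\|\le24M+936M^2/\delta$. So either $24M\ge0.4\|A\|$ or $936M^2\ge0.5\|A\|\delta$, and each alternative implies the claim. □

Our reductions use two simple devices.

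*Truncation.* Fix a piecewise polynomial $\zeta\in C^{p+1}(\mathbb R)$ with rational coefficients, such that $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $\zeta'>0$ on $(0,1)$. For a quartic $P$, define
$$\overline P(x)=\big(1-\zeta(\|x\|^2-1)\big)P(x)+4\zeta(\|x\|^2-1)\|x\|^2 .$$
This function equals $P$ on the unit ball. If the coefficient tensors of $P$ have norm at most $16$, then $c_0\overline P\in\mathcal C_p(n)$ for a constant $c_0\in(0,1]$.

Let $u$ be a unit vector such that $P(tu)\le4t^2$ and $\frac{d}{dt}P(tu)\ge1$ for $1\le t\le\sqrt2$. Differentiating along the ray gives
$$\|\nabla\overline P(tu)\|\ge1\qquad\text{for all }t\ge1.\tag{4.2}$$
For $P=G$ with $\|A\|\le1$, this applies to every $u$.

*Scaling.* The norm of $A\neq0$ lies between $n^{-3/2}$ times its Frobenius norm and its Frobenius norm. For any $a>0$, we can thus list $O(\log n)$ multiples of $A$, one of which has norm in $[a,2a]$. We run the reduction on each multiple, abandon runs that fail or exceed the work bound, and keep the best vector. We may therefore assume that $\|A\|\in[a,2a]$.

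**Theorem 4.3.** *Let $q\in\{3,\dots,p,\infty\}$, $\gamma\ge1$ and $\gamma^2\delta\le c_0/160$. Suppose that an algorithm with work $W$ finds, for each $f\in\mathcal C_p(n)$, a point with $\phi_{f,q}^\delta(x)\le\gamma^2\delta^4$. Then there is an $O(\gamma)$-solver in dimension $n$ with work $Wn^{O(1)}$.*

**Proof.** Put $\theta=2\gamma^2\delta/c_0$, and scale $A$ so that $40\theta\le\|A\|\le80\theta\le1$. Run the algorithm on $f=c_0\overline G$.

By (2.1), its output satisfies $\phi^\delta_{f,3}(x)\le2\gamma^2\delta^4$. Lemma 4.1 gives $\|\nabla f(x)\|\le6\gamma^2\delta^3+\frac32\delta<c_0$, so $\|x\|<1$ by (4.2). Hence $\phi^\delta_{G,3}(x)\le\theta\delta^3$.

Since $\|A\|/\delta=O(\gamma^2)$, Lemma 4.2 gives $\|A\|=O(\gamma)\|A[u]\|$. Lemma 2.1 then produces the required vector. □

Theorems 3.2 and 4.3 determine the attainable radius for weak minimizers of every order $q\ge3$, when $\epsilon\gamma^4$ is below a constant. A $\gamma$-solver yields a prescribed radius of order $(\epsilon/\gamma^2)^{1/3}$ in $O(\epsilon^{-(p+1)/p})$ evaluations. Conversely, any method that achieves this radius yields an $O(\gamma)$-solver.

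For strong minimizers of order four, even a free choice of radius does not help. The next result is a fixed-accuracy counterpart of the hardness theorem in [2].

**Theorem 4.4.** *Let $p\ge4$ and $0<\epsilon<c_0$. If an algorithm with work $W$ finds strong $\epsilon$-approximate fourth-order minimizers on $\mathcal C_p(n)$, then there is a $72$-solver in dimension $n$ with work $Wn^{O(1)}$.*

**Proof.** Scale $A$ so that $2\le\|A\|\le4$, and let $Q(x)=\|x\|^4-\|A[x]^2\|^2$. Some unit vector $v$ has $Q(v)\le-3$. Let $x$ be the output for $c_0\overline Q$, and write $x=tu$ with $t=\|x\|$.

Suppose that $x=0$ or $\|A[u]\|\le1/2$. In the second case $Q(u)\in[3/4,1]$, so (4.2) applies. In both cases $t<1$, and the Taylor polynomial of $\overline Q$ of degree four is $Q(x+d)$.

Take any radius $\delta$. If $\delta\le2t$, the step $-\delta u/2$ reduces $Q$ by at least $\frac34(\delta/2)^4$. If $\delta>2t$, moving to $\delta v/2$ reduces it by at least $3(\delta/2)^4$. Either way (2.2) fails for $j=4$, because $3c_0/64>\epsilon/24$.

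Therefore $x\neq0$ and $\|A[u]\|>1/2\ge\|A\|/8$. Lemma 2.1 concludes the proof. □

## 5. A matching lower bound on the evaluation complexity

At order three, an algorithm can evade Lemma 4.2 by using a very small radius in (2.2). It must then make the gradient very small in directions where the curvature is low. We make this expensive by adding to $\overline G$ a function whose small gradients take many evaluations to find.

### 5.1 A long chain in few variables

Carmon, Duchi, Hinder and Sidford [7] construct such functions from a chain of hidden random directions. We borrow this idea and their soft projection. However, their chain needs more variables than evaluations, whereas (3.1) can exceed $n$. Lower bounds in fixed dimension have recently been obtained for functions with Lipschitz gradient [16, 17]. We need bounded higher derivatives and efficient evaluation as well, so we give a self-contained construction. It reuses variables in the manner of a binary counter.

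Fix $J\ge2$. For $j\ge0$, put
$$\ell_j=(3/2)^j,\qquad r_j=\ell_j/64,\qquad w_j=(7/4)^j/32,$$
and let $R_0=1$ and $R_{j+1}=2R_j+3r_j$. Then
$$2^j\le R_j\le2^{j+1},\qquad\sum_{i<j}r_i\le w_j,\qquad\sum_{j\ge0}2^{-j}w_j=\tfrac14.\tag{5.1}$$
Define
$$a(z)=\zeta(4z-1),\qquad b(z)=\zeta(2z-\tfrac14),\qquad \chi_j(v)=\zeta\big(2+(v-R_j)/w_j\big).$$
These functions rise from $0$ to $1$ on $[\frac14,\frac12]$, $[\frac18,\frac58]$ and $[R_j-2w_j,R_j-w_j]$, respectively. Let $b_0\in(0,1]$ be a rational lower bound for $b'$ on $[\frac14,\frac12]$, and put $\omega=b_0/128$.

Let $n_0$ be the smallest perfect square that is at least $512J$. The variable is $y=(y_0,\dots,y_{J-1})$ with $y_j\in\mathbb R^{n_0}$, so there are at most $1024J^2$ coordinates. Write
$$\varrho_j=(\ell_j^2+\|y_j\|^2)^{1/2},\qquad \hat y_j=y_j/\varrho_j.$$

Arrange the integers $1,\dots,2^J-1$ in a binary tree. A node $\nu$ has *level* $j=j(\nu)$ if it is an odd multiple of $2^j$. For $j\ge1$ its children are $\nu\pm2^{j-1}$. Its subtree consists of the integers in $(\nu-2^j,\nu+2^j)$.

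Each node receives an independent, uniformly random vector $u_\nu\in\{\pm n_0^{-1/2}\}^{n_0}$. Put $z_\nu=u_\nu^T\hat y_{j(\nu)}\in(-1,1)$, and define recursively
$$
\begin{aligned}
V_\nu={}&\big(1-a(z_\nu)\big)\Big[V_\nu^-+r_j(1+z_\nu)\chi_j(V_\nu^-)\Big]\\
&+a(z_\nu)\Big[R_j+2r_j+V_\nu^+\Big]+r_j\,b(z_\nu).
\end{aligned}\tag{5.2}
$$
Here $V_\nu^\pm=V_{\nu\pm2^{j-1}}$ if $j\ge1$, and $V_\nu^\pm\equiv1$ if $j=0$.

By induction, $V_\nu$ depends only on $y_0,\dots,y_j$ and takes values in $[0,R_{j+1}]$. The second bracket in (5.2) is never smaller than the first. Finally, let $V$ be the function at the root $2^{J-1}$, and set
$$h(y)=-V(y)+\omega\sum_{j<J}\varrho_j .$$

The idea is that $u_\nu$ becomes visible only when $V_\nu^-$ is almost maximal. Moving along $u_\nu$ then preserves that gain and presents a fresh function $V_\nu^+$ of the same lower-level variables.

**Lemma 5.1.** *We have $h(0)-\inf h\le2^{J+1}$. There is a constant $\kappa_h$, independent of $J$, such that $\|\nabla^kh\|\le\kappa_h$ for $2\le k\le p+1$. Drawing $h$ and evaluating its first $p$ derivatives take work $2^{O(J)}$.*

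The proof is in the appendix. We next show that small gradients occur only near the end of the chain.

**Lemma 5.2.** *If $V(y)<R_J-w_J$, then $\|\nabla h(y)\|\ge\omega/4$.*

**Proof.** We claim that, at any $y$, each node $\nu$ of level $j$ satisfies one of the following alternatives.

(A) $V_\nu\ge R_{j+1}-\sum_{i\le j}r_i$.

(B) Some node $\nu'$ of level $i\le j$ has $z_{\nu'}\le\frac12$ and $\nabla_{y_i}V_\nu=\vartheta\,\nabla_{y_i}z_{\nu'}$ with $\vartheta\ge b_0r_i$.

We use induction, regarding the constant function $1=R_0$ as satisfying (A). Note that $V_\nu$ depends on $y_j$ only through $z_\nu$. The partial derivative of (5.2) with respect to $z_\nu$ is at least $(1-a)r_j\chi_j+r_jb'$.

- If $z_\nu\in[\frac14,\frac12]$, then (B) holds with $\nu'=\nu$.
- If $z_\nu>\frac12$, then locally $V_\nu=R_j+2r_j+V_\nu^++r_jb(z_\nu)$. It inherits (A) or (B) from $V_\nu^+$.
- If $z_\nu<\frac14$ and $V_\nu^-$ satisfies (A), then $\chi_j(V_\nu^-)=1$ by (5.1). So (B) holds with $\nu'=\nu$.
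- If $z_\nu<\frac14$ and $V_\nu^-$ satisfies (B), then so does $V_\nu$, because $\partial V_\nu/\partial V_\nu^-\ge1$.

This proves the claim. By assumption and (5.1), the root satisfies (B). Dropping the indices $i$ and $\nu'$, we obtain
$$\nabla_{y_i}h=\omega\hat y-\vartheta'(u-z\hat y),\qquad\vartheta'=\vartheta/\varrho\ge2\omega\ell/\varrho .$$
In particular $-u^T\nabla_{y_i}h=\vartheta'(1-z^2)-\omega z$. This is at least $\omega/4$ if $z\le-\frac12$, or if $|z|\le\frac12$ and $\vartheta'\ge\omega$.

In the remaining case, $|z|\le\frac12$ and $\vartheta'<\omega$. Then $1-\|\hat y\|^2=\ell^2/\varrho^2<\frac14$, and
$$\hat y^T\nabla_{y_i}h=\omega\|\hat y\|^2-\vartheta'z(1-\|\hat y\|^2)\ge\omega/2 .\qquad\square$$

**Lemma 5.3.** *Suppose that an algorithm, with any amount of work, makes at most $2^{J-2}$ evaluations of $h$. With probability at least $0.99$, its output $y$ satisfies $\|\nabla h(y)\|\ge\omega/4$.*

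**Proof.** For $k\ge0$, let $\Omega_k$ be the open set where $z_\nu<\frac18$ for all $\nu>k$.

*Values on $\Omega_k$.* Let $e_\nu$ count the nodes larger than $k$ in the subtree of $\nu$. Let $e_\nu^\pm$ be the counts for its children, taken as zero at level $0$. We claim that
$$V_\nu\le R_{j+1}-e_\nu\qquad\text{on }\Omega_k.\tag{5.3}$$
By induction, $V_\nu^\pm\le R_j-e_\nu^\pm$. If $\nu\le k$, then $e_\nu=e_\nu^+$ and $V_\nu\le R_j+3r_j+V_\nu^+$. If $\nu>k$, then $e_\nu=e_\nu^-+2^j$ and $V_\nu\le V_\nu^-+2r_j$. Both cases give (5.3), the second because $R_j\ge2^j$.

*Information on $\Omega_k$.* For $k\le2^{J-1}$, define
$$k^+=\max\{\nu:\ \nu-1-k<2w_{j(\nu)}\}\ge k+1 .$$
Call $\nu$ *exposed* if $\nu-2^{j(\nu)}\le k$. The root is exposed. So is the left child of an exposed node, and so are both children of a node $\nu\le k$.

For an exposed node $\nu>k$, formula (5.2) reduces on $\Omega_k$ to
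$$V_\nu=V_\nu^-+r_j(1+z_\nu)\chi_j(V_\nu^-).$$
If moreover $\nu>k^+$, its left subtree contains the nodes $k+1,\dots,\nu-1$, and there are at least $2w_j$ of them. Then (5.3) gives $\chi_j(V_\nu^-)=0$, so $V_\nu=V_\nu^-$.

Making these simplifications from the root downwards defines a function $h_k$. It involves only $u_1,\dots,u_{k^+}$ and equals $h$ on $\Omega_k$.

*Speed of progress.* Every integer strictly between $k$ and $k^+$ belongs to an interval $(\nu-2w_{j(\nu)},\nu)$. There are $2^{J-1-j}$ nodes of level $j$, so by (5.1) these intervals contain at most $2^{J-2}$ integers in total.

Put $N=2^{J-2}$, $k_0=0$ and $k_{t+1}=k_t^+$. Then $k_t\le t+2^{J-2}\le2^{J-1}$ for $t\le N$. On $\Omega_{k_N}$, (5.3) gives
$$V\le R_J-(2^{J-1}-1)<R_J-w_J,$$
so Lemma 5.2 applies there.

*Coupling.* Fix the algorithm's coin tosses and assume, by padding, that it makes exactly $N$ evaluations. Consider a fictitious run in which query $y^{(t)}$ is answered using $h_{k_t}$, for $t=0,\dots,N-1$. Let $y^{(N)}$ be the output, and set any point that this run fails to produce to zero.

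The point $y^{(t)}$ depends only on $u_1,\dots,u_{k_t}$. For each $\nu>k_t$, Hoeffding's inequality gives
$$\Pr\big[z_\nu(y^{(t)})\ge\tfrac18\big]\le e^{-n_0/128}\le e^{-4J}.$$
Hence $y^{(t)}\in\Omega_{k_t}$ for all $t\le N$ with probability at least $1-4^Je^{-4J}\ge0.99$. On this event the fictitious and true runs coincide. □

### 5.2 Slow convergence to strong third-order minimizers

We can now prove the converse of (3.1).

**Theorem 5.4.** *There are positive constants $\epsilon_0$ and $\kappa_2$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\gamma\ge1$ and $n\ge\kappa_2\log^2(\gamma/\epsilon)$. Suppose that an algorithm finds strong $\epsilon$-approximate third-order minimizers on $\mathcal C_p(n)$ with work $W$ and at most*
$$N=(\gamma^4\epsilon^{-3})^{(p+1)/p}$$
*evaluations. Then there is an $O(\gamma)$-solver in dimension $n$ with work $W(nN)^{O(1)}$.*

**Proof.** We first reduce the dimension of $A$. Split the coordinates into seven blocks of nearly equal size, and decompose a maximizer accordingly as $v_1+\dots+v_7$. Since $\sum\|v_i\|\le\sqrt7$, the restriction of $A$ to some union of three blocks has norm at least $7^{-3/2}\|A\|$. We try all such unions. As $n\ge42$ for $\kappa_2$ large, we may assume that $A$ acts on at most $n/2$ variables.

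Let $J$ be the least integer with $2^{J-2}\ge N$. For $\kappa_2$ large, $h$ also has at most $n/2$ variables. Put $\alpha=(\epsilon^3/\gamma^4)^{1/p}\le1$, so that $\alpha^{p+1}=1/N$, and define
$$f(x,y)=c_1\big[\overline G(x)+\alpha^{p+1}h(y/\alpha)\big].$$
Any remaining variables are ignored.

By Lemma 5.1, the second term in the bracket has derivatives of orders $2,\dots,p+1$ bounded by $\kappa_h$. Its initial gap is at most $2^{J+1}/N\le16$. Hence, for a small enough constant $c_1>0$, we have $f\in\mathcal C_p(n)$ whenever $\|A\|\le1$.

Set $\epsilon_0=c_1/14$ and $\theta=\epsilon/(6c_1)$. Scale $A$ so that $40\theta\le\|A\|\le80\theta\le1$, draw $h$, and run the algorithm on $f$. Each evaluation of $f$ requires one evaluation of $h$ and work $(nN)^{O(1)}$. With probability at least $2/3-0.01$, the output $(x,y)$ satisfies (2.2) and $y/\alpha$ satisfies the conclusion of Lemma 5.3.

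Let $\delta=\delta_3$, which the algorithm need not disclose. Restricting steps to one group of variables shows that each term in the bracket has third-order measure at most $\theta\delta^3$. Applied to the second term, Lemma 4.1 gives
$$\tfrac14\omega\alpha^p\le3\theta\delta^2+\tfrac32\kappa_h\alpha^{p-1}\delta .$$
Thus $\delta$ is at least a constant times $\min\{(\alpha^p/\epsilon)^{1/2},\alpha\}$. Now $(\alpha^p/\epsilon)^{1/2}=\epsilon/\gamma^2$ and $\alpha\ge\alpha^{p/3}\ge\epsilon/\gamma^2$. Consequently
$$\|A\|/\delta=O(\gamma^2).$$

Moreover $\|\nabla f(x,y)\|\le\epsilon<c_1$, so $\|x\|<1$ by (4.2). Lemma 4.2 gives $\|A\|=O(\gamma)\|A[u]\|$ for $u=x/\|x\|$, and Lemma 2.1 produces the required vector. Two independent runs raise the success probability above $2/3$. □

Combining the upper and lower bounds gives our main result.

**Theorem 5.5.** *Let $p\ge3$ and $q\in\{3,\dots,p,\infty\}$, and let $\gamma=\gamma(n)\in[1,\sqrt n]$ be computable with polynomial work. The following statements are equivalent, the last two being understood on $\mathcal C_p(n)$.*

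1. *There is an $O(\gamma)$-solver with work polynomial in $n$.*
2. *For every $\delta\in(0,1/(15\gamma^2)]$, a point with $\phi_{f,q}^\delta(x)=O(\gamma^2\delta^4)$ can be found with work polynomial in $n$ and $1/\delta$.*
3. *For every $\epsilon\in(0,1]$, a strong $\epsilon$-approximate third-order minimizer can be found with $O((\gamma^4\epsilon^{-3})^{(p+1)/p})$ evaluations and work polynomial in $n$ and $1/\epsilon$.*

**Proof.** Statement 1 implies the others by Theorem 3.2 and (3.1), applied with the solver's actual ratio $\gamma'=O(\gamma)$. One range of radii in statement 2 needs a further remark, namely $\delta>\delta'=1/(15\gamma'^2)$. There we run the algorithm with $\delta'$. The bounds for $j=1,2$ then show that the gradient and the negative curvature are $O(\gamma^2\delta^3)$ and $O(\gamma^2\delta^2)$. Hence $\phi^\delta_{f,q}=O(\gamma^2\delta^4+\delta^3)=O(\gamma^2\delta^4)$.

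For the converses, absorb the implied constants into $\gamma$. Then apply Theorem 4.3 with $\delta=c_0/(160\gamma^2)$, or Theorem 5.4 with $\epsilon=\epsilon_0$. Lemma 2.2 covers the finitely many dimensions excluded by Theorem 5.4. □

The reductions in Theorems 4.3, 4.4 and 5.4 also apply to Turing machines that request derivatives at rational points to a stated precision. Scalings and normalizations matter only up to constants and may be taken rational. The truncated quartics can then be evaluated exactly.

To answer a query for $h$, move each $y_j$, independently of the vectors $u_\nu$, to a sufficiently close point $2\ell_j\xi/(1-\|\xi\|^2)$ with $\xi$ rational and $\|\xi\|<1$. At such a point $\varrho_j$ is rational, so the exact derivatives can be returned and Lemma 5.3 applies unchanged. Bit lengths grow by a constant factor per level, hence by $2^{O(J)}$ in total.

We may therefore use the following known results.

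- Under the exponential time hypothesis, for each $\tau<1/2$, no polynomial-time algorithm approximates the norm $\|B\|_{2\to4}$ of $m\times m$ matrices within a factor $\exp((\log m)^\tau)$ ([4], building on [11]). The randomized form of the hypothesis excludes randomized algorithms.
- Let $E$ be the $\pm1$ adjacency matrix of a uniformly random graph on $n$ vertices, with zero diagonal. The tensor $A_{ijk}=E_{ij}E_{jk}E_{ki}$ has norm $O(\sqrt n\log^4n)$ with probability tending to one [10].

The *planted clique hypothesis* states that, for every $\tau>0$, no randomized polynomial-time test distinguishes, with vanishing error, a uniformly random graph from one with a planted clique of size $n^{1/2-\tau}$.

**Corollary 5.6.** *Consider randomized Turing machines running on $\mathcal C_p(n)$ in time polynomial in $n$ and in $1/\epsilon$ or $1/\delta$.*

*(a) Assume the randomized exponential time hypothesis, and fix sufficiently small $\epsilon$ and $\delta$. Then no such machine*

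- *finds strong third-order minimizers with $O(\exp((\log n)^\tau))$ evaluations, for any $\tau<1/2$;*
- *finds strong fourth-order minimizers, when $p\ge4$;*
- *guarantees $\phi^\delta_{f,\infty}(x)\le c_0\delta^3/160$.*

*(b) Assume the planted clique hypothesis, and let $\tau\in(0,1)$. Then no such machine*

- *finds strong third-order minimizers with $O((n^{1-\tau}\epsilon^{-3})^{(p+1)/p})$ evaluations;*
- *guarantees $\phi^\delta_{f,\infty}(x)=O(n^{(1-\tau)/2}\delta^4)$ for all $\delta$.*

**Proof.** (a) The cubic form $\sum_iz_i(Bx)_i^2$ in the variables $(x,z)$ has norm $\frac{2}{3\sqrt3}\|B\|_{2\to4}^2$. Hence there is no polynomial-time $O(\exp((\log n)^\tau))$-solver for any $\tau<1/2$. Apply Theorem 5.4, Theorem 4.4, and Theorem 4.3 with $\gamma^2=c_0/(160\delta)$, respectively.

(b) Either machine would yield an $O(n^{(1-\tau)/4})$-solver. A clique of size $k=\lceil n^{1/2-\tau/12}\rceil$ gives the tensor of [10] a norm of at least $k^{3/2}/2$ for large $n$, as its normalized indicator vector shows. The solver would then find a value of order at least $n^{1/2+\tau/8}$. With probability tending to one, no such value exists for a uniformly random graph. □

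We close this section with two observations.

1. The obstruction in the first item of (a) is purely computational. On the same function class, $O(\epsilon^{-3(p+1)/p})$ evaluations suffice in every dimension when work is free.
2. The third item of (a) shows that, for fixed $\delta$ and large $n$, the $O(\delta^3)$ guarantee of cubic regularization is optimal up to a constant among polynomial-time methods. This holds however many derivatives they use.

## 6. Summary, further comments and open questions

We have characterized the evaluation complexity of strong third-order minimization under a limit on computation. It is governed by a single quantity, the ratio $\gamma$ attainable for cubic forms, and the exponent $4(p+1)/p$ of this ratio is exact. For fixed small $\epsilon$, strong minimizers of different orders compare as follows.

| Order | Evaluations with free computation | Evaluations with polynomial work |
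|---|---|---|
| $q\le2$ | independent of $n$ | independent of $n$ |
| $q=3$ | $O(\epsilon^{-3(p+1)/p})$ | of order $(\gamma^4\epsilon^{-3})^{(p+1)/p}$, in the sense of Theorem 5.5 |
| $q\ge4$ | $O(\epsilon^{-q(p+1)/p})$ | no number suffices unless $\gamma=O(1)$ |

Some hypothesis is needed in Corollary 5.6, since $\mathrm P=\mathrm{NP}$ would give a polynomial-time solver with constant ratio. The best ratio attainable in polynomial time remains unknown. By Theorem 5.5, progress on it in either direction transfers to evaluation complexity, and conversely.

Our upper bound counts real operations, assumes known Lipschitz constants and concerns unconstrained problems. The lower bounds apply in particular to any method for the general inexpensive constraints of [8], since $\mathbb R^n$ is an admissible feasible set. It remains open which approximation problem plays the role of cubic maximization for a given feasible set.

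## Appendix A

### A.1 Proof of the lemmas in Section 2

**Proof of Lemma 2.1.** Let $B=A[u]$, which we may assume to be nonzero, and let $k=\lceil\log_2n\rceil$. Some coordinate vector $e$ satisfies
$$\|B^ke\|\ge\|B\|^k/\sqrt n\ge(\|B\|/2)^k.$$
Hence $\|B^{i+1}e\|\ge\frac12\|B\|\,\|B^ie\|$ for some $i<k$. Choose $e$ and $i$ to maximize the ratio $\|B^{i+1}e\|/\|B^ie\|$, and normalize the two vectors. This gives unit vectors $v_1,v_2$ with $A[u,v_1,v_2]\ge\|B\|/2$.

By polarization,
$$24\,A[u,v_1,v_2]=\sum_{\sigma_1,\sigma_2=\pm1}\sigma_1\sigma_2\,A[u+\sigma_1v_1+\sigma_2v_2]^3 .$$
One of the four vectors on the right has a cubic value of modulus at least $3\|B\|$, and its norm is at most $3$. Normalize it and choose its sign. □

**Proof of Lemma 2.2.** Split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. Apply Lemma 2.1 to $z/\|z\|$ for every nonzero integer vector $z$ that is supported in one block and has $\|z\|_1\le2k$. There are $2^{O(k)}n$ such vectors. Return the best result.

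Let $v_*$ be a maximizer for $A\ne0$. The vector $A[v_*]^2$ has norm $\|A\|$, so its restriction $g$ to some block has $\|g\|\ge\|A\|/\sqrt{\lceil n/k\rceil}$. Rounding $\sqrt k\,g/\|g\|$ to integers moves it by at most $\sqrt k/2$. The result is one of our vectors $z$, and it makes an angle of at most $\pi/6$ with $g$. Therefore $\|A[z/\|z\|]\|\ge g^Tz/\|z\|\ge\|g\|/2$. □

### A.2 Proof of Lemma 5.1

The bound on the gap holds because $0\le V\le R_J\le2^{J+1}$ and each $\varrho_j$ is minimal at the origin. The bound on work follows by applying the chain rule at each of the $2^J-1$ nodes.

For $1\le k\le p+1$, scaling gives $\|\nabla^kz_\nu\|=O(\ell_j^{-k})$ and $\|\nabla^k\varrho_j\|=O(\ell_j^{1-k})$. The derivatives of $\sum_j\varrho_j$ of order at least two are therefore bounded, and it remains to treat $V$.

Write (5.2) as $V_\nu=F_j(z_\nu,V_\nu^-,V_\nu^+)$, on the domain $[-1,1]\times[0,R_j]^2$. The first partial derivatives of $F_j$ in its last two arguments are nonnegative, and their sum is $1+O((6/7)^j)$. A partial derivative of total order at most $p+1$ that involves these two arguments exactly $i$ times is

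- $O(2^j)$ if $i=0$;
- $O(1)$ if $i=1$;
- $O(r_jw_j^{-i})$ if $i\ge2$.

Let $D_j^{(k)}$ be the supremum of $\|\nabla^kV_\nu\|$ over all points and all nodes of level $j-1$, with $D_0^{(k)}=0$. For $k=1$,
$$D^{(1)}_{j+1}\le\big(1+O((6/7)^j)\big)D_j^{(1)}+O((4/3)^j).$$
The product of the factors $1+O((6/7)^j)$ converges, so $D_j^{(1)}=O((4/3)^j)$.

Now let $2\le k\le p+1$, and assume that $D_j^{(k')}=O((4/3)^j)$ for $1\le k'<k$. Expand $\nabla^kV_\nu$ by the chain rule, and set aside the two terms containing $\nabla^kV_\nu^\pm$. Every other term is bounded according to its value of $i$:
$$
\begin{aligned}
i=0:&\quad O(2^j\ell_j^{-2})=O((8/9)^j),\\
i=1:&\quad O(\ell_j^{-1}(4/3)^j)=O((8/9)^j),\\
i\ge2:&\quad O(r_j(16/21)^{2j})=O((8/9)^j).
\end{aligned}
$$
Thus
$$D_{j+1}^{(k)}\le\big(1+O((6/7)^j)\big)D_j^{(k)}+O((8/9)^j),$$
and so $D_j^{(k)}=O(1)$. Induction on $k$ completes the proof. □
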